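\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ah}{\hat{a}}
\newcommand{\x}{x^\ast}
\newcommand{\s}{\sigma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sgn}{sgn}

\title{An Entropy Inequality for Kaczmarz Projections\\ and Sharp Rates for Reverse Quantile-RK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse quantile randomized Kaczmarz method (\texttt{rqRK}) solves a consistent system of $m$ equations by discarding, at each step, the $qm$ equations with the smallest residuals and sampling from the rest. Battaglia and Ma proved that it improves on the Strohmer--Vershynin rate, by a factor of at most $1+1/m$. We show that the true worst-case factor over row-normalized matrices is $1+q+o(q)$ as $q\to0$. Thus, to first order, discarding an equation is worth as much as knowing that it is already solved. For every $q$ the factor is at least $1+q(1-q)/10$, and as $q\to1$ we determine its excess over $1$ within a factor of two. The proofs rest on an entropy inequality showing that Kaczmarz iterates cannot avoid having many small residuals. For the largest quantile, where \texttt{rqRK} is the Motzkin method, we show that the exact worst-case decay factor of the error is $1-\s_{\min}^2/(2m-3)$ when $m\ge8$ and $\s_{\min}^2\le(2m-3)/(m-1)$.
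\end{abstract}

\centerline{\textbf{Key Words:} Kaczmarz method, quantile methods, Motzkin method, mutual information}

\section{Introduction}

Consider a large, over-determined, consistent linear system
\begin{equation}
Ax=b \label{eq:system}
\end{equation}
with solution $\x$. The Kaczmarz method \cite{kacz} approximates $\x$ by projecting onto the solution hyperplane of one equation at a time. Strohmer and Vershynin \cite{RK} showed that it converges exponentially when rows are drawn with probability proportional to their squared norms. We call their method \texttt{RK}.

Many variants try to do better by favoring equations with large residuals. The Motzkin method \cite{MM} always takes the furthest hyperplane, and the methods in \cite{gRK,greedworks} combine this preference with random sampling. Quantiles of the residual were used in \cite{qRK} to avoid corrupted equations. Battaglia and Ma \cite{BM} reversed that test to obtain a greedy method, \texttt{rqRK}, and also combined the two tests into a method for corrupted systems; see \cite{BM2} for further work on the latter.

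The guarantee in \cite{BM} approaches that of \texttt{RK} as $m$ grows. The difficulty is that all residuals may have nearly the same size, and then a quantile is of no use. In this work we show that such a state cannot persist, and we measure how much \texttt{rqRK} gains as a result.

\subsection{Notation}

Throughout, $A\in\R^{m\times n}$ has rank $n$ and nonzero rows $a_j$, with $m>n\ge2$, and $A\x=b$. We write $[m]=\{1,\dots,m\}$, $\ah_j=a_j/\|a_j\|$, $e_t=x_t-\x$ and $z_+=\max(z,0)$. Logarithms are natural. Let
\[
\mu_j=\frac{\|a_j\|^2}{\|A\|_F^2},\qquad \mu(S)=\sum_{j\in S}\mu_j,\qquad \mu_*=\min_j\mu_j,\qquad \lambda=\frac{\s_{\min}^2(A)}{\|A\|_F^2}.
\]
Then $0<\lambda\le1/n\le1/2$, and
\begin{equation}
\sum_j\mu_j\ip{\ah_j}{w}^2\ge\lambda\|w\|^2\qquad\text{for all }w\in\R^n. \label{eq:frame}
\end{equation}
The quantile parameter $q$ always satisfies $qm\in\{1,\dots,m-1\}$. We set
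\[
\eta=\min_{|S|=qm}\mu(S),\qquad \theta=\min_{|S|=(1-q)m}\mu(S),
\]
so that $\eta+\theta\le1$. For row-normalized matrices, $\eta=q$ and $\theta=1-q$.

\subsection{Background}

The guarantee for \texttt{RK} is $\E\|e_k\|^2\le(1-\lambda)^k\|e_0\|^2$ \cite{RK}. We say that a bound has \emph{gain} $\gamma$ if its decay factor is $1-\gamma\lambda$. The method we study is the following.

\medskip
\noindent\textbf{Algorithm 1} (\texttt{rqRK} \cite{BM}). Given $A,b,q,x_0$, repeat for $t=0,1,\dots$:
\begin{enumerate}
\item Sort the rows by increasing $|\ip{x_t}{a_j}-b_j|/\|a_j\|$, with ties in order of increasing index. Let $S_t$ consist of the last $(1-q)m$ rows.
\item Draw $i_t\in S_t$ with probability $\mu_{i_t}/\mu(S_t)$.
\item Set $x_{t+1}=x_t+(b_{i_t}-\ip{x_t}{a_{i_t}})\,a_{i_t}/\|a_{i_t}\|^2$.
\end{enumerate}

For $x_0$ on a solution hyperplane, the main theorem of Battaglia and Ma \cite[Theorem 1]{BM} states that
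\begin{equation}
\E\|e_k\|^2\le\left(1-\lambda-\frac{\s_{q,\min}^2(A)}{qm}\,\frac{\mu_*}{\max_j\|a_j\|^2}\right)^k\|e_0\|^2, \label{eq:BM}
\end{equation}
where $\s_{q,\min}(A)$ is the minimum of $\|A_Sx\|$ over unit vectors $x$ and submatrices $A_S$ with $qm$ rows. Testing on a bottom singular vector gives $\s_{q,\min}^2(A)\le q\,\s_{\min}^2(A)$. The gain in \eqref{eq:BM} is therefore at most $1+\mu_*\le1+1/m$.

The row used last has zero residual, and this fact yields the slightly larger gain $1/(1-\mu_*)$. The idea is used by Bai and Wu \cite{gRK}, by Du and Gao \cite{DuGao} for the Motzkin method, and by Yaniv et al.\ \cite{SSRK}. It applies to \texttt{rqRK} as well; see the comment after Lemma \ref{lem:flat}. More generally, for row-normalized $A$, discarding $qm$ rows that are \emph{known to have zero residual} gives gain $1/(1-q)$ \cite[Corollary 3.2]{SSRK}.

Finer estimates for greedy rules depend on additional data, such as Hoffman-type constants \cite{Nutini,Gower}, the dynamic range of the current residual \cite{greedworks}, or the orthogonality graph of the rows, for which \cite{Nutini} gives a multi-step analysis. They do not provide a gain bounded away from $1$ over all matrices.

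\section{Contributions}

Our main result gives a gain that does not deteriorate with the size of the system.

\begin{theorem}[Main Result]\label{thm:main}
For every $x_0$ and every $k\ge0$, the iterates of \texttt{rqRK} satisfy
\[
\E\|x_k-\x\|^2\le3\left(1-(1+\delta_0)\frac{\s_{\min}^2(A)}{\|A\|_F^2}\right)^k\|x_0-\x\|^2
\]
with each of the following values of $\delta_0$:
\begin{enumerate}[(i)]
\item $\delta_0=\eta\left(1-\dfrac{4+\log\kappa}{2\kappa}\right)$, where $\kappa=\log\dfrac1{1-\theta}$, provided $\theta\ge\dfrac{19}{20}$;
\item $\delta_0=\eta\theta/10$, with no restriction;
\item $\delta_0=\eta\theta\left(\frac12-\sqrt\theta\right)$, provided $\theta\le\theta_0$, where $\theta_0>0$ is an absolute constant.
\end{enumerate}
In particular, for row-normalized matrices these values are $(1-o(1))q$ as $q\to0$, $q(1-q)/10$ for all $q$, and $(\frac12-o(1))(1-q)$ as $q\to1$. The $o(1)$ terms depend on $q$ alone.
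\end{theorem}

The theorem needs no hypothesis on $x_0$ or on submatrices of $A$. It applies when $qm<n$, in which case \eqref{eq:BM} has gain exactly $1$.

A prefactor larger than $1$ cannot be avoided. Let $A$ consist of two copies of $I_n$, let $qm\ge2$, and let $e_0=(0,1,\dots,1)$. The first step multiplies the squared error by $1-1/(n-1)$, a gain of only $m/(m-2)$. Hence no uniform one-step contraction estimate for $\|e_t\|^2$ can prove Theorem \ref{thm:main}.

At the largest quantile the method is deterministic, and a separate argument gives more.

\begin{theorem}\label{thm:motzkin}
Let $q=(m-1)/m$, so that \texttt{rqRK} is the Motzkin method. For every $x_0$ and $k\ge0$,
\[
\|x_k-\x\|\le\left(1-\frac{\lambda}{2-3\mu_*}\right)^{k-5}\|x_0-\x\|.
\]
For row-normalized matrices, the factor in parentheses is $1-\s_{\min}^2(A)/(2m-3)$.
\end{theorem}

For row-normalized $A$, the square of this factor is smaller than the known factor $1-\s_{\min}^2(A)/(m-1)$ exactly when $\s_{\min}^2(A)<(2m-3)/(m-1)$. The next result, with $q=(m-1)/m$ and $m\ge8$, shows that our factor is attained throughout that range.

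\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item If $A$ is row-normalized, $A^TA$ is a multiple of the identity, and $\lambda<1-q$, then for all $x_0$ and $k$,
\[
\E\|e_k\|^2\ge\left(1-\frac{\lambda}{1-q}\right)^k\|e_0\|^2.
\]
\item Let $q\ge7/8$ and $0<\lambda\le(1-q)(3q-1)/q$. There are a row-normalized $A\in\R^{m\times4}$ with $\s_{\min}^2(A)=\lambda m$ and an $x_0\ne\x$ such that every run of \texttt{rqRK} has
\[
\|e_k\|=\left(1-\frac{\lambda}{3q-1}\right)^k\|e_0\|.
\]
For the largest allowed $\lambda$, this reads $\|e_k\|^2=(1-\lambda/q)^k\|e_0\|^2$.
\end{enumerate}
\end{theorem}

For rational $q\in(0,1)$, let $\gamma^*(q)$ be the largest $\gamma$ such that $\limsup_k(\E\|e_k\|^2)^{1/k}\le1-\gamma\lambda$ for all row-normalized systems with $qm$ an integer and all $x_0$. Apply Theorem \ref{thm:sharp}(a) to stacks of identity matrices, and combine it with Theorem \ref{thm:sharp}(b) and Theorem \ref{thm:main}. This gives the following.

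\begin{cor}\label{cor:gain}
We have $1+q(1-q)/10\le\gamma^*(q)\le1/(1-q)$ for all $q$. Moreover,
\[
\lim_{q\to0}\frac{\gamma^*(q)-1}{q}=1,\qquad
\frac12\le\liminf_{q\to1}\frac{\gamma^*(q)-1}{1-q}\le\limsup_{q\to1}\frac{\gamma^*(q)-1}{1-q}\le1.
\]
\end{cor}

\section{Analysis of the Reverse Quantile Method}

The idea of the proof is as follows. Given the current error, the next row is hard to predict, since it is drawn from a set of mass at least $\theta$. An entropy balance shows that, on average over time, the \emph{previous} row is also hard to identify from the current error. But the previous row has zero residual, so many other rows must have a residual close to zero. Discarding those rows produces the gain.

Section \ref{sec:useful} makes this precise for one projection. Section \ref{sec:main} sums the resulting inequality along the iteration.

\subsection{Useful Results}\label{sec:useful}

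We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the Gibbs variational inequality \cite{DE}: for probability vectors $\pi$ and $\nu$,
\begin{equation}
D(\pi\|\nu)\ge\sum_j\pi_j\psi_j-\log\sum_j\nu_j\e^{\psi_j}. \label{eq:gibbs}
\end{equation}
Fix $\rho>0$. For a random vector $X$ with finitely many values, define
\[
\I(X)=I(X;X+\rho G),
\]
where $G$ is a standard Gaussian vector independent of everything else. If $J$ also has finitely many values, let $\I(X\mid J)=I(X;X+\rho G\mid J)$. The following facts are standard \cite{CT}.
\begin{enumerate}[({I}1)]
\item $0\le\I(X)\le\E\|X-v\|^2/(2\rho^2)$ for every fixed $v$. For scalar $X$, also $\I(X)\le\frac12\log(1+\E X^2/\rho^2)$.
\item $\I(X)=I(J;X+\rho G)+\I(X\mid J)$. In particular, $\I(X\mid J)\le\I(X)$.
\item $\I((X_1,X_2))\le\I(X_1)+\I(X_2)$.
\end{enumerate}
We also need the entropic Kneser--Poulsen theorem of Aishwarya and Li.

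\begin{lem}[\cite{AL}]\label{lem:KP}
If $F$ is a $1$-Lipschitz map from the range of $X$ to a Euclidean space, then $\I(F(X))\le\I(X)$.
\end{lem}

\begin{proof}
Theorem 1.7 of \cite{AL} states that $h(F(X)+\rho G)\le h(X+\rho G)$ for every $1$-Lipschitz $F:\R^d\to\R^d$, where $h$ is differential entropy. Appending zero coordinates does not change $\I$, and Kirszbraun's theorem extends $F$ to the whole space. The claim follows from $\I(X)=h(X+\rho G)-h(\rho G)$.
\end{proof}

The next lemma is the key step. It holds for any way of choosing the row. For $|r|<1$, put
\[
\zeta(r)=\sgn(r)\sqrt{-\log(1-r^2)},
\]
with $\sgn(0)=1$. For $\xi>0$, put $\omega(\xi)=\frac12(\xi-\log(1+\xi))\le\xi^2/4$.

\begin{lem}[Entropy inequality]\label{lem:entropy}
Let $U$ and $J\in[m]$ be random variables with finitely many values, and let $y$ be a unit vector determined by $U$. Suppose that $r=\ip{\ah_J}{y}$ satisfies $|r|<1$, and let $y'=(y-r\ah_J)/\sqrt{1-r^2}$. Then for every $\xi>0$,
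\[
-\E\log\sum_j\mu_j\exp\left(-\frac{\xi\ip{\ah_j}{y'}^2}{2(1+\xi)\rho^2}\right)
\le\E D\big(\law(J\mid U)\,\|\,\mu\big)+\I(\zeta(r))+\I(y')-\I(y)+\omega(\xi).
\]
\end{lem}

\begin{proof}
Write $r=\sin\alpha$ with $|\alpha|<\pi/2$, and write $\zeta=\zeta(r)$. Given $J=j$, we have $y=y'\cos\alpha+\ah_j\sin\alpha$, where $y'$ is a unit vector orthogonal to $\ah_j$. Two outcomes with the same $j$ therefore satisfy
\[
\|y_1-y_2\|^2=\cos\alpha_1\cos\alpha_2\,\|y_1'-y_2'\|^2+2-2\cos(\alpha_1-\alpha_2)\le\|y_1'-y_2'\|^2+(\alpha_1-\alpha_2)^2.
\]
Since $\zeta^2=\log(1+\tan^2\alpha)\le\tan^2\alpha$, we have $d\zeta/d\alpha=(\tan\alpha)/\zeta\ge1$ for $\alpha\ne0$. Thus $|\alpha_1-\alpha_2|\le|\zeta_1-\zeta_2|$. So, given $J=j$, the vector $y$ is a $1$-Lipschitz function of $(y',\zeta)$. Lemma \ref{lem:KP}, (I3) and (I2) give
\[
\I(y\mid J)\le\I(y'\mid J)+\I(\zeta).
\]
Let $Y'=y'+\rho G$. Apply (I2) to both conditional terms, and use the data processing inequality $I(J;y+\rho G)\le I(J;U)$. We obtain
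\[
I(J;Y')\le I(J;U)+\I(\zeta)+\I(y')-\I(y).
\]
Adding $D(\law(J)\|\mu)$ to both sides turns this into
\begin{equation}
\E D\big(\law(J\mid Y')\,\|\,\mu\big)\le\E D\big(\law(J\mid U)\,\|\,\mu\big)+\I(\zeta)+\I(y')-\I(y). \label{eq:balance}
\end{equation}

We bound the left side from below using \eqref{eq:gibbs}, conditionally on $Y'$, with $\psi_j=-\xi\ip{\ah_j}{Y'}^2/(2\rho^2)$. Because $\ip{\ah_J}{y'}=0$ and $G$ is independent of $J$, we have $\E\psi_J=-\xi/2$. Jensen's inequality in $G$ and a Gaussian integral give
\[
\E_G\log\sum_j\mu_j\e^{\psi_j}\le\log\sum_j\mu_j\E_G\e^{\psi_j}
=-\frac12\log(1+\xi)+\log\sum_j\mu_j\exp\left(-\frac{\xi\ip{\ah_j}{y'}^2}{2(1+\xi)\rho^2}\right).
\]
Substituting into \eqref{eq:balance} proves the lemma.
\end{proof}

The last lemma says that a step with little gain can only occur when few residuals are small.

\begin{lem}\label{lem:flat}
Let $y$ be a unit vector, let $r_j=\ip{\ah_j}{y}$, and let $S$ consist of $(1-q)m$ indices with the largest $|r_j|$. Define
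\[
T=\frac1{\mu(S)}\sum_{j\in S}\mu_jr_j^2,\qquad u=\frac T\lambda-1,\qquad d_j=\left(1-\frac{r_j^2}{\lambda}\right)_+.
\]
Then $u\ge0$, and both $\max_{j\in S}d_j$ and $\sum_{j=1}^m\mu_jd_j$ are at most $u/\eta$.
\end{lem}

\begin{proof}
By \eqref{eq:frame},
\begin{equation}
T-\lambda\ge T-\sum_j\mu_jr_j^2=\sum_{j\notin S}\mu_j(T-r_j^2). \label{eq:onestep}
\end{equation}
Each term on the right is nonnegative, so $T\ge\lambda$. For $j\notin S$ it follows that $T-r_j^2\ge\lambda d_j$. Hence $\sum_{j\notin S}\mu_jd_j\le u$, and the $\mu$-weighted mean of the $d_j$ outside $S$ is at most $u/\eta$. Every $d_j$ inside $S$ is at most every $d_j$ outside $S$, so this mean bounds both quantities.
\end{proof}

If some $r_j$ vanishes, then one vanishes outside $S$, and \eqref{eq:onestep} gives $T\ge\lambda/(1-\mu_*)$. This is the one-step bound recalled in the introduction. It has no prefactor when $x_0$ lies on a solution hyperplane, so it is preferable to Theorem \ref{thm:main} for small $k$ or small $m$.

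\subsection{The Main Result}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $k\ge1$. We may assume that $\|e_0\|=1$ and $Z=\E\|e_k\|^2>0$. Define $\delta$ and $\Lambda$ by
\[
Z^{1/k}=1-(1+\delta)\lambda=\e^{-\Lambda}.
\]
We will take $\theta_0\le1/10$, so that $0<\delta_0\le1/20$ in all three cases. It suffices to prove
\begin{equation}
\delta\ge\delta_0-\frac1{2\lambda k}. \label{eq:goal}
\end{equation}
Indeed, $1-(1+\delta_0)\lambda\ge19/40$, so \eqref{eq:goal} gives
\[
Z\le\left(1-(1+\delta_0)\lambda+\frac1{2k}\right)^k\le\e^{20/19}\big(1-(1+\delta_0)\lambda\big)^k,
\]
and $\e^{20/19}<3$. From now on we assume $\delta<\delta_0$, since otherwise \eqref{eq:goal} is immediate.

\medskip\noindent\emph{Step 1: a change of measure.}
The mean squared error may be dominated by rare runs. As is usual in large deviations \cite{DE}, we weight each run by its contribution. Let $\PP$ be the law of $(i_0,\dots,i_{k-1})$, and define the probability measure $\QQ$ by
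\[
\frac{d\QQ}{d\PP}=\frac{\|e_k\|^2}{Z}.
\]
In the rest of the proof, all expectations and information quantities refer to $\QQ$. For a sequence $F_t$, we write $\overline F=\frac1k\sum_{t=0}^{k-1}\E F_t$.

Under $\QQ$, the errors $e_0,\dots,e_k$ are nonzero. Let $y_t=e_t/\|e_t\|$, and let $T_t,u_t,d_{t,j}$ be the quantities of Lemma \ref{lem:flat} for $y_t$ and $S_t$. For $t<k$, let $\zeta_t=\zeta(\ip{\ah_{i_t}}{y_t})$. By Pythagoras' theorem, $\|e_{t+1}\|^2=\e^{-\zeta_t^2}\|e_t\|^2$.

Let $\pi_t$ and $\nu_t=\mu(\cdot\mid S_t)$ be the conditional laws of $i_t$ given $i_0,\dots,i_{t-1}$ under $\QQ$ and $\PP$, respectively. Put $K_t=D(\pi_t\|\nu_t)$. The chain rule gives
\[
k\overline K=D(\QQ\|\PP)=\E\log\|e_k\|^2-\log Z,
\]
that is,
\begin{equation}
\overline K+\overline{\zeta^2}=\Lambda. \label{eq:budget}
\end{equation}
Now apply \eqref{eq:gibbs} with $\psi_j=\log(1-\ip{\ah_j}{y_t}^2)$, which can equal $-\infty$ only outside the support of $\pi_t$. It gives
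\[
K_t+\E[\zeta_t^2\mid i_0,\dots,i_{t-1}]\ge-\log(1-T_t).
\]
By \eqref{eq:budget} and Jensen's inequality, $\Lambda\ge-\log(1-\overline T)$. Therefore
\begin{equation}
0\le\overline u\le\delta. \label{eq:ubar}
\end{equation}

\medskip\noindent\emph{Step 2: summing the entropy inequality.}
Let $\kappa\ge1$ and $\xi>0$ be parameters, and set
\[
L=\kappa\left(1+\frac1\xi\right),\qquad\rho^2=\frac{\lambda}{2L},\qquad W_t=\sum_j\mu_j\e^{-\kappa(1-d_{t,j})}\in[\e^{-\kappa},1].
\]
Apply Lemma \ref{lem:entropy} with $U=(i_0,\dots,i_{t-1})$, $J=i_t$, $y=y_t$ and $y'=y_{t+1}$. The sum inside its logarithm equals $\sum_j\mu_j\exp(-\kappa\ip{\ah_j}{y_{t+1}}^2/\lambda)$, which is at most $W_{t+1}$. Also, $D(\pi_t\|\mu)=K_t-\log\mu(S_t)\le K_t+\log(1/\theta)$. Thus
\[
-\E\log W_{t+1}\le\log\frac1\theta+\omega(\xi)+\E K_t+\I(\zeta_t)+\I(y_{t+1})-\I(y_t).
\]
Sum over $0\le t<k$. The last two terms telescope, and $\I(y_k)\le L/\lambda$ by (I1). Replacing $W_k$ by $W_0$ on the left costs at most $\kappa\le\kappa/(2\lambda)$. We arrive at
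\begin{equation}
-\overline{\log W}\le\log\frac1\theta+\omega(\xi)+H+\frac{L+\kappa/2}{\lambda k},
\qquad\text{where}\quad H=\overline K+\frac1k\sum_{t=0}^{k-1}\I(\zeta_t). \label{eq:master}
\end{equation}

\medskip\noindent\emph{Step 3: two bounds on $H$.}
We claim that
\begin{align}
H&\le\frac12\log(2L)+\frac1{4L}+\frac14, \label{eq:HA}\\
H&\le\log2+\frac{7L\delta}{\eta}. \label{eq:HB}
\end{align}
By (I1) and the inequality $\log z\le z-1$,
\[
\I(\zeta_t)\le\frac12\log\frac{\lambda}{\rho^2}+\frac12\log\frac{\rho^2+\E\zeta_t^2}{\lambda}
\le\frac12\log(2L)+\frac1{4L}+\frac{\E\zeta_t^2-\lambda}{2\lambda}.
\]
Since $\overline K\le\overline K/(2\lambda)$, identity \eqref{eq:budget} gives $H\le\frac12\log(2L)+\frac1{4L}+\frac{\Lambda-\lambda}{2\lambda}$. The ratio $\Lambda/\lambda$ increases with $\lambda\le1/2$ and with $\delta\le1/20$. It is therefore at most $2\log(40/19)<3/2$, which proves \eqref{eq:HA}.

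For \eqref{eq:HB}, let $\zeta_*=\zeta(\sqrt\lambda)$. Conditioning on the sign of $\zeta_t$ in (I2) and then using (I1), we get
\[
\I(\zeta_t)\le\log2+\frac L\lambda\,\E(|\zeta_t|-\zeta_*)^2.
\]
Moreover,
\[
(|\zeta_t|-\zeta_*)^2\le|\zeta_t^2-\zeta_*^2|=\zeta_t^2-\zeta_*^2+2(\zeta_*^2-\zeta_t^2)_+.
\]
Since $i_t\in S_t$, Lemma \ref{lem:flat} gives
\[
(\zeta_*^2-\zeta_t^2)_+=\log\left(1+\frac{\lambda d_{t,i_t}}{1-\lambda}\right)\le2\lambda d_{t,i_t}\le\frac{2\lambda u_t}{\eta}.
\]
Using $L/\lambda\ge1$, \eqref{eq:budget} and \eqref{eq:ubar}, we obtain
\[
H\le\log2+\frac L\lambda\left(\Lambda-\zeta_*^2+\frac{4\lambda\delta}{\eta}\right).
\]
Finally, $\Lambda-\zeta_*^2=\log\big(1+\frac{\delta\lambda}{1-(1+\delta)\lambda}\big)\le3\lambda\delta\le3\lambda\delta/\eta$. This proves \eqref{eq:HB}.

\medskip\noindent\emph{Step 4: proof of (i).}
Take $\xi=1$ and $\kappa=\log\frac1{1-\theta}\ge\log20$, so that $L=2\kappa$. The rows outside $S_t$ have total mass at most $1-\theta=\e^{-\kappa}$. By Lemma \ref{lem:flat},
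\[
W_t\le\e^{-\kappa}+\e^{-\kappa(1-u_t/\eta)}\le2\e^{-\kappa(1-u_t/\eta)}.
\]
Combining this with \eqref{eq:ubar}, \eqref{eq:master} and \eqref{eq:HA} yields
\[
\kappa\left(1-\frac\delta\eta\right)\le\frac12\log\kappa+\left[2\log2+\log\frac{20}{19}+\omega(1)+\frac1{8\kappa}+\frac14\right]+\frac{5\kappa}{2\lambda k}.
\]
As $\omega(1)<0.154$, the bracket is less than $2$. Hence $\delta\ge\delta_0-5\eta/(2\lambda k)$, and \eqref{eq:goal} follows because $\eta\le1/20$.

\medskip\noindent\emph{Step 5: proof of (ii).}
Convexity gives $\e^{-\kappa(1-d)}\le\e^{-\kappa}+d$ for $0\le d\le1$. So $W_t\le\e^{-\kappa}+u_t/\eta$ by Lemma \ref{lem:flat}. Jensen's inequality, \eqref{eq:ubar} and \eqref{eq:master} now show that, for all $\kappa\ge1$ and $\xi>0$,
\begin{equation}
\frac\delta\eta+\e^{-\kappa}\ge\theta\exp\left(-\omega(\xi)-H-\frac{L+\kappa/2}{\lambda k}\right). \label{eq:mass}
\end{equation}
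Take $\xi=1$, so that $L=2\kappa$. We choose $\kappa$ to satisfy
\begin{equation}
\omega(1)+H\le\log8,\qquad\e^{-\kappa}\le\frac\theta{40},\qquad\eta\theta\kappa\le\frac32. \label{eq:choice}
\end{equation}
If $\theta\ge1/10$, take $\kappa=6$. Then \eqref{eq:HA} gives $\omega(1)+H<2.02<\log8$. The other two conditions hold because $\e^{-6}<1/400$ and $\eta\theta\le1/4$.

If $\theta<1/10$, take $\kappa=\log(40/\theta)$. Then $\theta\kappa\le\frac1{10}\log400<0.6$. Since $\delta/\eta<\theta/10$, bound \eqref{eq:HB} gives $\omega(1)+H<0.154+\log2+0.84<\log8$. So \eqref{eq:choice} holds in this case too.

From \eqref{eq:mass}, \eqref{eq:choice} and $\e^{-z}\ge1-z$,
\[
\delta\ge\frac{\eta\theta}8\left(1-\frac{5\kappa}{2\lambda k}\right)-\frac{\eta\theta}{40}\ge\frac{\eta\theta}{10}-\frac{15}{32\lambda k},
\]
which implies \eqref{eq:goal}.

\medskip\noindent\emph{Step 6: proof of (iii).}
Take $\xi=\theta^{1/4}$ and $\kappa=2\log(1/\theta)$. Then $\omega(\xi)\le\sqrt\theta/4$ and $L\theta\le4\theta^{3/4}\log(1/\theta)$. Fix $\theta_0\le1/10$ so small that $L\theta\le\sqrt\theta/14$ whenever $\theta\le\theta_0$. Since $\delta/\eta<\theta/2$, bound \eqref{eq:HB} gives $H\le\log2+\sqrt\theta/4$. By \eqref{eq:mass},
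\[
\frac\delta\eta\ge\frac\theta2\left(1-\frac{\sqrt\theta}2-\frac{2L}{\lambda k}\right)-\theta^2\ge\theta\left(\frac12-\sqrt\theta\right)-\frac1{2\lambda k}.
\]
This implies \eqref{eq:goal} and completes the proof.
\end{proof}

\section{Analysis of the Motzkin Method}

For the Motzkin method we apply \eqref{eq:frame} to a combination of two consecutive errors. This uses two zero residuals at once.

\begin{proof}[Proof of Theorem \ref{thm:motzkin}]
Let $c=1-\lambda/(2-3\mu_*)$. Since $\lambda\le1/2$ and $\mu_*\le1/3$, we have $1/2\le c<1$. The error norm never increases, so we may assume $k\ge6$ and $e_k\ne0$. For $t\le k$, define $R_t$ and $\alpha_t\in(0,\pi/2]$ by
\[
R_t=\max_j|\ip{\ah_j}{e_t}|=\|e_t\|\sin\alpha_t.
\]
Then $\|e_{t+1}\|=\|e_t\|\cos\alpha_t$, and $\alpha_t<\pi/2$ for $t<k$.

Fix $1\le t\le k-1$ and let $w=e_t/R_t+e_{t+1}/R_{t+1}$. Every row satisfies $|\ip{\ah_j}{w}|\le2$. For $j=i_{t-1}$ and for $j=i_t$, one of the two terms contributes nothing, so $|\ip{\ah_j}{w}|\le1$. These two rows are distinct because $R_t>0$. By \eqref{eq:frame},
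\[
\|w\|^2\le\frac{4-6\mu_*}{\lambda}=\frac2{1-c}.
\]
On the other hand, $w=\pm\ah_{i_t}+(R_t^{-1}+R_{t+1}^{-1})e_{t+1}$ is an orthogonal decomposition. Hence $\|w\|^2=1+(\cot\alpha_t+\csc\alpha_{t+1})^2$, and
\[
\cot\alpha_t+\csc\alpha_{t+1}\le z_*,\qquad\text{where }z_*=\sqrt{\frac{1+c}{1-c}}.
\]
Put $z_t=\cot\alpha_t+\csc\alpha_t=\cot(\alpha_t/2)$. Summing over $1\le t\le k-1$ and dropping the two nonnegative end terms gives
\[
\sum_{t=2}^{k-1}z_t\le(k-1)z_*.
\]
We have $-\log\cos\alpha_t=f(z_t)$, where
\[
f(z)=\log\frac{z^2+1}{z^2-1}=2\sum_{l\ge0}\frac{z^{-4l-2}}{2l+1}
\]
is convex and decreasing for $z>1$. Direct computation gives $f(z_*)=\log(1/c)$ and
\[
-z_*f'(z_*)=\frac1c-c\le3(1-c)\le3\log\frac1c.
\]
Bounding $f$ from below by its tangent at $z_*$, we conclude that
\[
\log\frac{\|e_0\|}{\|e_k\|}\ge\sum_{t=2}^{k-1}f(z_t)\ge(k-2)f(z_*)+z_*f'(z_*)\ge(k-5)\log\frac1c.\qedhere
\]
\end{proof}

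\section{Extremal Systems}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Here \eqref{eq:frame} is an equality. In the notation of Lemma \ref{lem:flat}, $(1-q)T\le\sum_j\mu_jr_j^2=\lambda$ for every unit vector. One step multiplies the squared error by $1-T$ in conditional expectation, and the claim follows by induction.

(b) We build a system in which the method alternates between two hyperplanes, while all other rows stay at the threshold. Let $\theta=1-q\le1/8$, so that $3q-1=2-3\theta$. Define $c$ and $\phi\in(0,\pi/4)$ by
\[
\cos2\phi=c=1-\frac{\lambda}{2-3\theta}\ge\frac{1-2\theta}{1-\theta}\ge\frac67.
\]
Let $g=2\sin\phi$, so that $g^2=2(1-c)\le2/7$, and let $N=(1-2\theta)m\ge6$. The first $N$ rows of $A$ are
\[
a_j=\left(g,\ 0,\ \sqrt{1-g^2}\cos\frac{2\pi j}N,\ \sqrt{1-g^2}\sin\frac{2\pi j}N\right).
\]
They are followed by $\theta m$ copies of each of $a_\pm=(\sin\phi,\pm\cos\phi,0,0)$. The matrix $A^TA/m$ is diagonal. Its first two diagonal entries are
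\[
(4-6\theta)\sin^2\phi=\lambda\qquad\text{and}\qquad\theta(1+c)\ge\frac{\theta(2-3\theta)}{1-\theta}\ge\lambda.
\]
The last two both equal $(1-2\theta)(1-g^2)/2\ge15/56>2\theta\ge\lambda$. So $\s_{\min}^2(A)=\lambda m$.

Take $e_0=(\cos\phi,\sin\phi,0,0)$. The copies of $a_-$ have residual $0$, and all other rows have residual $\sin2\phi$. By the rule for ties, $S_0$ consists of the copies of $a_+$. Hence
\[
e_1=e_0-(\sin2\phi)\,a_+=c\,(\cos\phi,-\sin\phi,0,0).
\]
By symmetry the next step uses $a_-$ and gives $e_2=c^2e_0$. Thus $\|e_k\|=c^k$ for all $k$. For the largest allowed $\lambda$ we have $c=(1-2\theta)/(1-\theta)$, and then $1-c^2=\lambda/q$.
\end{proof}

The ties in (b) are not essential. Decreasing $g$ slightly puts the first $N$ rows strictly below the threshold. The trajectory stays the same, and $\lambda$ changes by an arbitrarily small amount.

\section{Final Remarks}

Our gains, like the one in \cite{BM}, are measured against the Strohmer--Vershynin bound. On a particular system, \texttt{RK} itself can be faster than \texttt{rqRK}. To see this, take the system of Theorem \ref{thm:sharp}(b), and let
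\[
\Sigma=A^TA/m,\qquad\ell=\max_ja_j^T\Sigma^{-1}a_j,\qquad V(e)=e^T\Sigma^{-1}e+\ell\|e\|^2.
\]
Expanding one \texttt{RK} step $e\mapsto e'$ gives
\[
\E V(e')\le V(e)-2\|e\|^2\le\left(1-\frac{2\lambda}{1+\ell\lambda}\right)V(e).
\]
The diagonal entries computed above show that $\ell\le2+1/\theta$. For small $\lambda$, this factor is therefore smaller than the factor $(1-\lambda/(3q-1))^2$ of \texttt{rqRK} from the given starting point.

We have not determined $\gamma^*(q)$ for fixed $q$. The constant $1/10$ is not optimized, and the relative error in Theorem \ref{thm:main}(i) decays only like $\log\log(1/q)/\log(1/q)$. The gap of two in Corollary \ref{cor:gain} as $q\to1$ comes from the term $\log2$ in \eqref{eq:HB}, which allows each projection to erase the sign of a residual. We leave open whether this loss can be removed, which would give $\gamma^*(q)-1\sim1-q$.

\end{document}
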